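# The Size of a Robust Consensus Ranking: Lower Bounds, Constructions and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A consensus ranking should summarize preference data accurately and survive their contamination. Goibert et al. (2023) measured the second requirement by a *breakdown function* and proposed to meet it by allowing ties. We study how far this approach can go when robustness is required at every distribution. Let $\eta$ be the allowed excess of normalized Kendall loss over the Kemeny median, and $\delta$ the attack amplitude. For any $\delta<1$, if $\eta$ is small enough and the number $n$ of items is large enough, every statistic that returns one bucket ranking has breakdown function zero at some distribution. We then allow weighted mixtures of bucket rankings, compared in Wasserstein distance, and find a threshold at $\delta=1/2$. Above it, $1+1/(2\delta-1)$ rankings suffice for all $n$ and $\eta>0$. For fixed $\delta<1/2$, small $\eta$ and large $n$, the logarithm of the number needed is $\Omega(\min\{1/\eta,\log n\})$, and this is tight up to a factor $\log^5(1/\eta)$.

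## 1. Introduction

Rankings aggregated from reviews, votes or benchmarks are natural targets for manipulation, and the standard summary of such data is fragile: nearly identical pairwise preferences can have opposite Kemeny medians (George & Dimitrakakis, 2023). Goibert et al. (2023) quantified this fragility by the smallest total variation budget that moves a statistic by a given amplitude. They proposed to merge nearly indifferent items into buckets. On examples with four items, their Downward Merge statistic gains much robustness at almost no cost in loss. They also observed that a bucket ranking can be read as a distribution on permutations, which suggests randomization as the source of the gain. Later work bounds the breakdown function of score-based rules at a given distribution (Le Caillec et al., 2026), builds sets of rankings that still overlap after a perturbation (Liang et al., 2025), and approximates ranking distributions by sparse mixtures (Clémençon & Irurozki, 2026). These works analyze particular procedures. Here we ask what *any* procedure must output in order to be almost as accurate as the Kemeny median and robust everywhere.

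Topological obstructions to stable aggregation go back to Chichilnisky (1980). The work closest to ours bounds the randomness or list size needed for replicable learning, often through Sperner or Borsuk–Ulam arguments (Dixon et al., 2023; Chase et al., 2024; Hopkins & Moran, 2025). Replicability asks for *identical* outputs, whereas our outputs may disagree on almost half of all pairs. Stability in transport distance is studied under the name of sensitivity (Varma & Yoshida, 2021; Fleming & Yoshida, 2024), with no restriction on the size of the output distribution. To our knowledge, no lower bound on that size was known for consensus ranking.

Section 2 gives the definitions and states the contributions. Section 3 presents the lower bounds, and Section 4 presents statistics that nearly match them. Complete proofs are in the appendices.

## 2. Framework and Problem Statement

Throughout, $n\ge2$. We write $\mathfrak S_n$ for the rankings of $[n]$, $\Pi_n$ for the bucket rankings (ordered partitions), and $\Delta(E)$ for the distributions on a finite set $E$. Logarithms are natural, and $\mathrm{Ent}$ is Shannon entropy.

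### 2.1 Bucket Rankings and Their Loss

The *profile* $s_\pi(i,j)$ of $\pi\in\Pi_n$ equals $1$, $0$ or $-1$ according as $i$ is before, tied with or after $j$. For skew-symmetric matrices put $\langle u,v\rangle=\binom n2^{-1}\sum_{i<j}u_{ij}v_{ij}$, and normalize $\|\cdot\|_1$ and $\|\cdot\|_2$ in the same way. The $1/2$-symmetric Hausdorff extension of the Kendall distance is
$$H(\pi,\pi')=\tfrac12\|s_\pi-s_{\pi'}\|_1\in[0,1]$$
(Fagin et al., 2006; Goibert et al., 2023, Appendix D). For $p\in\Delta(\mathfrak S_n)$, let $\bar s_p=\mathbb E_{\Sigma\sim p}\,s_\Sigma$. Then
$$\mathrm{Loss}_p(\pi):=\mathbb E\,H(\pi,\Sigma)=\tfrac12\big(1-\langle\bar s_p,s_\pi\rangle\big).$$
This is the average Kendall loss of the rankings compatible with $\pi$, so a Kemeny median minimizes it over $\Pi_n$. We set $R_p(\pi)=\mathrm{Loss}_p(\pi)-\min\mathrm{Loss}_p$.

### 2.2 Robust Mixture Statistics

**Definition 2.1 (Mixture statistic).** A mixture statistic is any map $T:\Delta(\mathfrak S_n)\to\Delta(\Pi_n)$. It has *size* $k$ if every $T(p)$ has at most $k$ atoms. It is *$\eta$-accurate* if $\mathbb E_{\pi\sim T(p)}R_p(\pi)\le\eta$ for every $p$.

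Size one gives the bucket statistics of Goibert et al. A procedure that uses $b$ random bits has size $2^b$. We compare mixtures by the Wasserstein distance $W(\mu,\nu)$, the minimum of $\mathbb E\,H(\pi,\pi')$ over couplings of $\mu$ and $\nu$.

**Definition 2.2 (Breakdown function and robust size).** Following Goibert et al., let
$$\varepsilon^\star_{p,T}(\delta)=\inf\Big\{\varepsilon>0:\ \sup_{q:\,\mathrm{TV}(p,q)\le\varepsilon}W(T(p),T(q))\ge\delta\Big\}.$$
The *robust size* $K(n,\eta,\delta)$ is the least size of an $\eta$-accurate statistic with $\inf_p\varepsilon^\star_{p,T}(\delta)>0$.

Using their non-symmetric Hausdorff distance in the breakdown function changes $K$ by at most a factor of two, and never decreases it (Appendix A).

### 2.3 Challenges and Contributions

A statistic is free to choose its buckets and to treat items asymmetrically. A lower bound must therefore do more than exhibit a distribution with several medians.

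**Contribution 1.** For small $\eta$ and large $n$, every $\eta$-accurate bucket statistic can be almost completely reversed, at some distribution, by an arbitrarily small attack (Theorem 3.1).

A mixture escapes this argument, because it can shift weight gradually from one ranking to another.

**Contribution 2.** At any fixed amplitude below $1/2$, a robust $\eta$-accurate mixture must have entropy $\Omega(\min\{1/\eta,\log n\})$ at some distribution, once this minimum is large enough (Theorem 3.2).

It remains to see whether the rate and the constant $1/2$ are the right ones.

**Contribution 3.** The rate is attained up to logarithms of $1/\eta$. Above $1/2$, a size independent of $n$ and $\eta$ suffices (Theorems 4.1 and 4.2).

## 3. Robustness: Lower Bounds for Bucket Rankings and Mixtures

Both lower bounds use one family of distributions. A small fraction of the items serve as *pins* and *probes*. The pins mark out $L$ slots, into which an accurate ranking must place most of the remaining items. The probes reward this placement according to a convex function that we can design (Lemma B.1).

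### 3.1 Breakdown Function for a Single Bucket Ranking

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $\eta_\delta>0$ and $n_\delta$ with the following property. If $n\ge n_\delta$ and $T$ is an $\eta_\delta$-accurate statistic of size one, then $\varepsilon^\star_{p,T}(\delta)=0$ for some $p$.*

*Proof sketch.* We construct a segment of distributions along which every accurate bucket ranking is close to one of two nearly opposite orders. Each endpoint forces a different one, so the statistic must jump in between. See Appendix C.1.

**The case of merge statistics.** Naïve Merge and Downward Merge, applied to a Kemeny median with threshold $\theta$, only tie pairs with $|\bar s_p(i,j)|\le2\theta$. They are thus $\theta$-accurate. Theorem 3.1 applies to them for $\theta\le\eta_\delta$, and to every other way of choosing such merges.

### 3.2 Breakdown Function for Mixtures

**Theorem 3.2.** *For every $\delta\in(0,1/2)$ there are $c_\delta,C_\delta>0$ with the following property. Suppose that $\min\{1/\eta,\log n\}\ge C_\delta$, that $T$ is $\eta$-accurate, and that $\varepsilon^\star_{p,T}(\delta)>0$ for every $p$. Then some $p$ satisfies*
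$$\mathrm{Ent}(T(p))\ge c_\delta\min\{1/\eta,\log n\}.$$

*Proof sketch.* Divide the items into $r$ blocks, each with $L$ colors. The distribution rewards giving each color of a block its own slot, in any order. Each block is worth about $1/r^2$ in loss, so accuracy $\eta\ll1/r$ forces most blocks to be sorted.

Rotating the colors within each block preserves the distribution. At any one distribution the statistic can break this symmetry. However, a Borsuk–Ulam theorem for $\mathbb Z_L^r$ shows that it cannot do so consistently over all colorings. There is a $p$ such that the outputs at distributions arbitrarily close to $p$, suitably averaged, rotate all blocks uniformly and independently. A fixed bucket ranking is within distance $\delta<1/2$ of such an output with probability $e^{-\Omega(r)}$, which forces $T(p)$ to have entropy $\Omega(r)$. See Appendix C.2.

**Loss at a given size.** Equivalently, for large $n$ and $2\le k<n^{c_\delta}$, a robust statistic of size $k$ has worst-case excess loss $\Omega_\delta(1/\log k)$. Halving the excess loss that this bound permits requires squaring the number of rankings.

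## 4. Robust Consensus Statistics of Small Size

### 4.1 Projection Statistic

Above amplitude $1/2$, it is enough to stabilize the mean profile of the output.

**Theorem 4.1.** *Let $\delta\in(1/2,1)$, $\eta>0$, and let $k>1/(2\delta-1)$ be an integer. For every $n$ there is an $\eta$-accurate statistic of size $k$ such that, for all $p$,*
$$\varepsilon^\star_{p,T}(\delta)\ge\eta\big(\sqrt{2\delta-1}-1/\sqrt k\big).$$

*Proof.* Let $v_p$ be the Euclidean projection of $\bar s_p/\eta$ onto $\mathrm{conv}\{s_\sigma:\sigma\in\mathfrak S_n\}$, and write $v_p=\mathbb E_{\sigma\sim\mu_p}s_\sigma$. The point $v_p$ maximizes $\langle\bar s_p-\eta v_p,\cdot\rangle$ over this polytope, and hence so does the profile of every atom $\sigma$ of $\mu_p$. Comparing with a Kemeny median $\sigma^\star$ gives $R_p(\sigma)\le\frac\eta2\langle v_p,s_{\sigma^\star}-s_\sigma\rangle\le\eta$.

We now use Maurey's sampling argument (Pisier, 1981). The mean profile $\hat v_p$ of $k$ independent draws from $\mu_p$ satisfies $\mathbb E\|\hat v_p-v_p\|_2^2\le1/k$. Fix draws that meet this bound, and let $T(p)$ be their empirical distribution.

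Projection is a contraction, so $\|v_p-v_q\|_2\le2\,\mathrm{TV}(p,q)/\eta$. The independent coupling gives
$$W(T(p),T(q))\le\frac{1-\langle\hat v_p,\hat v_q\rangle}2\le\frac12+\frac{\|\hat v_p-\hat v_q\|_2^2}8\le\frac12+\frac12\Big(\frac1{\sqrt k}+\frac{\mathrm{TV}(p,q)}\eta\Big)^2.\qquad\square$$

### 4.2 Regularized Statistic

At smaller amplitudes, both the size and the tolerated budget can still be made independent of $n$.

**Theorem 4.2.** *There are absolute constants $c,C>0$ such that, for all $n$ and all $\eta,\delta\in(0,1/2]$, some $\eta$-accurate statistic of size $k$ satisfies*
$$\log k\le\frac C\eta\,\log^4\frac2\eta\;\log\frac2{\eta\delta},\qquad\inf_p\varepsilon^\star_{p,T}(\delta)\ge c\,\eta^7\delta^6.$$
*In addition, $K(n,\eta,\delta)\le\binom n2+1$.*

*Proof sketch.* Assign the items fractionally to $O(1/\eta)$ levels, and add an entropy term to the Kemeny objective. The near-maximizers of the resulting function have a small net. Maximize the function on a subsample of the data, move to the closest point of the net, and round with a short random seed. See Appendix D.

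### 4.3 Tradeoffs between Loss, Robustness and Size

A mixture of size $k$ has entropy at most $\log k$, so the four theorems combine as follows.

**Corollary 4.3.**

1. *For $\delta\in(0,1/2)$ there are $c_\delta,C_\delta>0$ such that, whenever $\min\{1/\eta,\log n\}\ge C_\delta$,*
$$c_\delta\min\Big\{\frac1\eta,\log n\Big\}\le\log K(n,\eta,\delta)\le C_\delta\min\Big\{\frac{\log^5(1/\eta)}\eta,\log n\Big\}.$$
2. *For $\delta\in(1/2,1)$, all $n$ and all $\eta>0$, we have $K(n,\eta,\delta)\le1+1/(2\delta-1)$.*
3. *For $\delta\in(3/4,1)$, $\eta\le\eta_\delta$ and $n\ge n_\delta$, we have $K(n,\eta,\delta)=2$.*

## 5. Conclusion

With many items and high accuracy, ties cannot protect a consensus against near-reversal at every distribution, whereas a mixture of two rankings can. Protection at any fixed amplitude below one half takes exponentially many rankings in $1/\eta$, until that number becomes polynomial in $n$.

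These are worst-case statements, and they do not contradict the gains that Goibert et al. observed on particular distributions. We have not optimized the constants or the budget in Theorem 4.2, and we make no claim about running time. The logarithmic gap and the behavior at $\delta=1/2$ remain open.

## References

- Alon, N. (1987). Splitting necklaces. *Adv. Math.* 63.
- Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.
- Chase, Z., Chornomaz, B., Moran, S., Yehudayoff, A. (2024). Local Borsuk–Ulam, stability, and replicability. *STOC*.
- Chichilnisky, G. (1980). Social choice and the topology of spaces of preferences. *Adv. Math.* 37.
- Clémençon, S., Irurozki, E. (2026). Beyond Kemeny medians: consensus ranking distributions. arXiv:2602.10640.
- Dixon, P., Pavan, A., Vander Woude, J., Vinodchandran, N. V. (2023). List and certificate complexities in replicable learning. arXiv:2304.02240.
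- Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA* 28.
- Fagin, R., Kumar, R., Mahdian, M., Sivakumar, D., Vee, E. (2006). Comparing partial rankings. *SIAM J. Discrete Math.* 20.
- Fleming, N., Yoshida, Y. (2024). Sensitivity lower bounds for approximation algorithms. arXiv:2411.02744.
- George, A.-M., Dimitrakakis, C. (2023). Eliciting Kemeny rankings. arXiv:2312.11663.
- Goibert, M., Calauzènes, C., Irurozki, E., Clémençon, S. (2023). Robust consensus in ranking data analysis: definitions, properties and computational issues. *ICML*. arXiv:2303.12878.
- Hopkins, M., Moran, S. (2025). The role of randomness in stability. arXiv:2502.08007.
- Le Caillec, K., Van Elst, A., Colin, I., Clémençon, S. (2026). Decentralized ranking aggregation via gossip: convergence and robustness. arXiv:2602.22847.
- Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
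- Liang, R., Soloff, J. A., Barber, R. F., Willett, R. (2025). Assumption-free stability for ranking problems. arXiv:2506.02257.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. *Econometrica* 21.
- Özaydin, M. (1987). Equivariant maps for the symmetric group. Preprint.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Saks, M., Zhou, S. (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS* 58.
- Varma, N., Yoshida, Y. (2021). Average sensitivity of graph algorithms. *SODA*.
- Volovikov, A. Yu. (1996). On a topological generalization of the Tverberg theorem. *Math. Notes* 59.

## A. The Non-symmetric Hausdorff Distance

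The distance $H^{\rm NS}(\pi,\pi')=\max_{\sigma'\in\pi'}\min_{\sigma\in\pi}H(\sigma,\sigma')$ is the fraction of pairs that are strict in $\pi$ and reversed or tied in $\pi'$. Indeed, the best $\sigma$ breaks the ties of $\pi$ according to $\sigma'$, and the worst $\sigma'$ breaks the ties of $\pi'$ against $\pi$. Writing $t(\pi)$ for the fraction of tied pairs, we get
$$H^{\rm NS}(\pi,\pi')=H(\pi,\pi')+\tfrac12\big(t(\pi')-t(\pi)\big).$$
The expectation of the last term does not depend on the coupling. The associated transport cost therefore satisfies $W^{\rm NS}(\mu,\nu)+W^{\rm NS}(\nu,\mu)=2W(\mu,\nu)$. Hence a uniformly positive breakdown function for $W^{\rm NS}$ implies one for $W$ at the same amplitude.

Conversely, break all ties by increasing index or all by decreasing index, with probability $1/2$ each. This at most doubles the size and preserves the loss. Under a common coin, the expected distance between the refinements of $\pi$ and $\pi'$ equals $H(\pi,\pi')$, pair by pair. Since $H^{\rm NS}=H$ on strict rankings, the corresponding robust size satisfies $K\le K^{\rm NS}\le2K$.

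## B. Slots, Pins and Probes

We repeatedly use the fact that a fraction $x$ of the items meets at most a fraction $2x$ of the pairs.

**Layout.** Fix $L\ge2$ and put $Q=6L^2+4L+2$. Given a positive integer $d$ with $n\ge Q^2d$, let $B=\lfloor n/(Qd)\rfloor$ and $m=Bd$. Then $B\ge n/(2Qd)$ and $Qm\le n\le(Q+1)m$. Partition $[n]$ into:

- a set $X$ of $6L^2m$ items;
- probe sets $Y_1,\dots,Y_L$ of size $2m$, with union $Y$;
- pin sets $Z_0,\dots,Z_{2L+1}$ of size $m$, where $Z_0$ also receives the leftover items.

At most $(4L+3)m\le n/L$ items lie outside $X$. For $h:X\to[L]$ with fibers of equal size, let $\pi_h$ be the bucket ranking $(h^{-1}(1),\dots,h^{-1}(L),[n]\setminus X)$.

**Realizable margins.** Call a skew-symmetric matrix *elementary* if, for some pairwise disjoint sets $I_1,J_1,\dots,I_l,J_l$, it equals $1$ on each $I_u\times J_u$, $-1$ on the transposed entries, and $0$ elsewhere. Such a matrix is the average of two profiles, as in McGarvey (1953). With $O$ denoting the other items, take the rankings
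$$(I_1,J_1,\dots,I_l,J_l,O)\quad\text{and}\quad(O,I_l,J_l,\dots,I_1,J_1),$$
where the internal order of each set is reversed in the second. Negatives of elementary matrices are elementary. So every linear combination of elementary matrices with total absolute weight at most $1$ equals $\bar s_p$ for some $p$.

Call $M\in[-1,1]^{X\times Y}$ *admissible* if $\sum_{j\in Y_a}M_{ij}=0$ for all $i,a$, and its skew-symmetric extension by zeros is a combination of elementary matrices with total absolute weight at most $4$. For $x\in\Delta([L])^X$ define the convex function
$$V_M(x)=\frac1{|Y|}\sum_{a=1}^L\sum_{j\in Y_a}\Big|\frac1{|X|}\sum_{i\in X}M_{ij}x_{ia}\Big|,\qquad V_M^\star=\max V_M.$$

**Lemma B.1.** *There is $\kappa>0$, depending only on $L$, with the following property. One can attach to each $\pi\in\Pi_n$ a point $x^\pi\in\Delta([L])^X$ and a number $\iota(\pi)\ge0$, and to each admissible $M$ a matrix $S(M)$, so that:*

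1. *$S(M)=\bar s_p$ for some $p$, and $S(M)$ is a fixed matrix plus a fixed multiple of the extension of $M$;*
2. *if $\bar s_p=S(M)$, then $R_p(\pi)\ge\kappa\big(\iota(\pi)+V_M^\star-V_M(x^\pi)\big)$;*
3. *for every $h:X\to[L]$ with fibers of equal size,*
$$H(\pi,\pi_h)\le\frac3L+2\iota(\pi)+\frac2{|X|}\sum_{i\in X}\big(1-x^\pi_{i,h(i)}\big).$$

*Proof.* Break the ties of $\pi$ with independent uniform labels to get a ranking $\sigma$, so that $\mathbb E\,s_\sigma=s_\pi$. Independently draw uniform items $i\in X$, $j\in Y$ and $v_u\in Z_u$ for each $u$. Let $a$ be the index with $j\in Y_a$.

*Gap $u$* consists of the positions after $v_u$ and before $v_{u+1}$. Call the draw *valid* if the pins appear in the order $v_0,\dots,v_{2L+1}$, the item $i$ lies in an odd gap, and $j$ lies in gap $2a-2$ or $2a$. Let $\iota(\pi)$ be the probability of an invalid draw.

Let $\xi$ be the number of pins among $v_0,v_2,\dots,v_{2L}$ that precede $i$, clipped to $[1,L]$. Put $x^\pi_{ib}=\mathbb P(\xi=b\mid i)$. In a valid draw, $i$ lies in gap $2\xi-1$.

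*Part 1.* Put $\chi_u(w)=\frac12\big(s_\sigma(v_u,w)+s_\sigma(w,v_{u+1})\big)$. When the pins are in order, this is the indicator that $w$ lies in gap $u$. Define
$$D=L\sum_{u=0}^{2L}\big(1-s_\sigma(v_u,v_{u+1})\big)+2-\sum_{b=1}^L\chi_{2b-1}(i)-\chi_{2a-2}(j)-\chi_{2a}(j).$$
If the pins are out of order, then $D\ge2L+2-(L+2)\ge1$. If they are in order, then $D=0$ for a valid draw and $D\ge1$ otherwise. Set
$$F(\pi)=\mathbb E\big[M_{ij}s_\sigma(i,j)-3D\big]=\text{const}+\langle A(M),s_\pi\rangle.$$
Here $A(M)$ is a fixed matrix plus $\binom n2/(|X||Y|)$ times the extension of $M$. Every part of the layout has at least $n/(Q+1)$ items. So $A(M)$ is a combination of elementary matrices whose total absolute weight is bounded in terms of $L$ alone. Call this bound $1/(2\kappa)$, and set $S(M)=2\kappa A(M)$.

*Part 2.* If $\bar s_p=S(M)$, then $R_p(\pi)=\kappa(\max F-F(\pi))$. Let $y=s_\sigma(v_{2a-1},j)$. In a valid draw,
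$$s_\sigma(i,j)=\operatorname{sign}(a-\xi)+\mathbf 1\{\xi=a\}\,y.$$
In an invalid draw the two sides differ by at most $2$.

Multiply by $M_{ij}$ and take expectations. The first term on the right contributes zero, since each row of $M$ sums to zero on each $Y_a$. Given $(i,j)$, the variables $\xi$ and $y$ are independent: the first involves only $X$ and the even pin sets, the second only $Y$ and the odd pin sets. So the second term contributes at most $V_M(x^\pi)$, and
$$F(\pi)\le V_M(x^\pi)+2\iota(\pi)-3\iota(\pi).$$

By convexity, $V_M^\star$ is attained at a deterministic assignment $f:X\to[L]$. Arrange the pin sets in order and put each $i$ in gap $2f(i)-1$. Put $j\in Y_a$ in gap $2a$ if $\sum_{i:f(i)=a}M_{ij}\ge0$, and in gap $2a-2$ otherwise. All draws are then valid and $F=V_M^\star$. Thus $\max F\ge V_M^\star$, which proves the claim.

*Part 3.* By convexity, $H(\pi,\pi_h)\le\mathbb E\,H(\sigma,\pi_h)$. The pairs that leave $X$ or lie in one fiber of $h$ form a fraction at most $3/L$. For the rest, draw distinct uniform $i,i'\in X$ and use the same probe and pins for both. If both draws are valid, with slots $h(i)\ne h(i')$, then $\sigma$ orders the pair as $\pi_h$ does. A union bound over the two draws finishes the proof. $\square$

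## C. Proof: Lower Bounds

### C.1 Single Bucket Ranking (Theorem 3.1)

Take an even $L\ge\max\{14,13/(1-\delta)\}$ and the layout with $d=1$. Set $n_\delta=Q^2$ and $\eta_\delta=\kappa/(8L^3)$. Split $X$ into $L$ equal classes, with colors $c(i)\in[L]$. Split each $Y_a$ into halves, with signs $e(j)=\pm1$. Let $\beta$ be the cycle
$$1\to L\to2\to L-1\to\dots\to L/2\to L/2+1\to1.$$
It is decreasing on $[L]\setminus\{L/2+1\}$. Discarding the pairs that leave $X$, have a single color, or meet the exceptional color gives
$$H(\pi_c,\pi_{\beta\circ c})\ge1-5/L.\tag{1}$$

For $u\in[0,1]$ define the admissible matrix
$$M^u_{ij}=e(j)\big(u\,\mathbf 1\{c(i)=a\}-(1-u)\,\mathbf 1\{\beta(c(i))=a\}\big),\qquad j\in Y_a.$$
Choose $p_0,p_1$ with margins $S(M^0),S(M^1)$. Then $p_u=up_1+(1-u)p_0$ has margins $S(M^u)$.

Fix $u$. Write $\pi=T(p_u)$ and $\Gamma=V^\star_{M^u}-V_{M^u}(x^\pi)$. Draw $f:[L]\to[L]$ with independent values, where the law of $f(c)$ is the average of $x^\pi_i$ over the items of color $c$. By convexity, $L^2V_{M^u}(x^\pi)\le\mathbb E\,\Psi(f)$, where
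$$\Psi(f)=\sum_a\big|u\,\mathbf 1\{f(a)=a\}-(1-u)\,\mathbf 1\{f(\beta^{-1}(a))=a\}\big|.$$
Each color contributes at most $\bar u=\max\{u,1-u\}$. Also $\Psi(\mathrm{id})=Lu$ and $\Psi(\beta)=L(1-u)$. Hence $L^2V^\star_{M^u}=L\bar u$.

Suppose $f\notin\{\mathrm{id},\beta\}$. If $f(c)\notin\{c,\beta(c)\}$ for some $c$, that color contributes nothing. Otherwise, since $\beta$ is a single cycle, some $c$ has $f(c)=f(\beta(c))=\beta(c)$. These two colors together contribute $|2u-1|\le\bar u$. In both cases $\Psi(f)\le L\bar u-1/2$, so
$$\zeta:=\mathbb P(f\notin\{\mathrm{id},\beta\})\le2L^2\Gamma.$$

Exchanging the values of $\mathrm{id}$ and $\beta$ at color $1$ gives two further maps. The product of their probabilities is $\mathbb P(f=\mathrm{id})\,\mathbb P(f=\beta)$, so the smaller of these last two probabilities is at most $\zeta$. Thus some $f_0\in\{\mathrm{id},\beta\}$ has $\mathbb P(f\ne f_0)\le4L^2\Gamma$. At $u=1$ we may take $f_0=\mathrm{id}$, because $\Psi(\beta)=0$. Likewise, at $u=0$ we may take $f_0=\beta$. Parts 2 and 3 of Lemma B.1 now give
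$$H(T(p_u),\pi_{f_0\circ c})\le3/L+8L^2\eta_\delta/\kappa=4/L.$$

By (1), this inequality holds for exactly one $f_0$ at each $u$. This partitions $[0,1]$ into two nonempty sets. By connectedness, some point $u^\star$ of one set is a limit of points $u$ of the other. For these points, $H(T(p_{u^\star}),T(p_u))\ge1-13/L\ge\delta$, while $\mathrm{TV}(p_{u^\star},p_u)\to0$. $\square$

### C.2 Mixtures (Theorem 3.2)

We use the following Borsuk–Ulam theorem.

**Theorem C.1** (Özaydin, 1987; Volovikov, 1996). *Let $G=\mathbb Z_L^r$ with $L$ prime. Let $G$ act without fixed points on an $(\ell-1)$-connected finite cell complex $E$. Let it act orthogonally, with no nonzero fixed vector, on a Euclidean space $U$ of dimension at most $\ell$. Then every continuous equivariant map $E\to U$ has a zero.*

**Parameters.** Put $\tau=1/2-\delta$. Choose a prime $L\ge40/\tau$, and let $\kappa$ be given by Lemma B.1. Set
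$$c_0=\min\Big\{\frac{\kappa\tau}{8L^4},\frac1{2\log L!}\Big\},\qquad r=\big\lfloor c_0\min\{1/\eta,\log n\}\big\rfloor,\qquad\ell=(L!)^r\le\sqrt n.$$
Use the layout with $d=rL$. Then $r\ell/B=O_\delta(\log^2n/\sqrt n)$. So, for $C_\delta$ large enough, the layout exists, $r\ge1$, $\ell<B$, and
$$\frac5L+\frac1{2r}+\frac{rL^4}\kappa\Big(\eta+\frac{4\ell}B\Big)+\frac{4\ell}B\le\frac\tau2.\tag{2}$$

**Step 1: colored distributions.** Split $X\cup Y$ into $B$ *beads*. For each block $b\in[r]$ and each base color in $\mathbb Z_L$, a bead contains $6L^2$ items of $X$ and two items of every $Y_a$, the latter with signs $e=\pm1$.

Let $G=\mathbb Z_L^r$. Given $g\in G^B$, an item $i$ with bead $t$, block $b$ and base color $c$ receives the color $c^g(i)=c+g_{t,b}$. For every $g$, the classes of given block and color have equal sizes within $X$, and within each $Y_a$. Define
$$M^g_{ij}=e(j)\,\mathbf 1\{b(i)=b(j)\}\big(\mathbf 1\{c^g(i)=c^g(j)\}-1/L\big).$$
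This matrix is admissible, with total weight $2+2/L$. Choose $p_g$ with margins $S(M^g)$, as a function of the matrix $M^g$ alone. Adding the same $\gamma\in G$ to all coordinates of $g$ then leaves $p_g$ unchanged.

**Step 2: accurate rankings sort the colors.** Let $\Theta$ be the set of $r$-tuples of bijections $\mathbb Z_L\to[L]$, so that $|\Theta|=\ell$. For $\theta\in\Theta$, write $\pi_{g,\theta}=\pi_h$ with $h(i)=\theta_{b(i)}(c^g(i))$.

Given $g$ and $\pi$, we *decode* a random $\theta$ as follows. Let $w^b_c\in\Delta([L])$ be the average of $x^\pi_i$ over the items of $X$ with block $b$ and color $c$. Draw $f_b(c)\sim w^b_c$ independently. Set $\theta_b=f_b$ if $f_b$ is a bijection, and let $\theta_b$ be a fresh uniform bijection otherwise. We claim that
$$\mathbb E_\theta\,H(\pi,\pi_{g,\theta})\le\frac3L+\frac{rL^4}\kappa R_{p_g}(\pi).\tag{3}$$

Substituting $M^g$ into the definition of $V$ gives
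$$V_{M^g}(x^\pi)=\frac1{r^2L^3}\sum_b\Psi(w^b),\qquad\text{where now}\quad\Psi(w)=\sum_{a,c}\Big|w_{ca}-\frac1L\sum_{c'}w_{c'a}\Big|.$$
For a deterministic map with fiber sizes $n_a$, we have $\Psi=2L-\frac2L\sum_an_a^2$. This equals $2L-2$ for a bijection and is smaller by at least $4/L$ otherwise. Let $\zeta$ be the average over $b$ of $\mathbb P(f_b\text{ is not a bijection})$. Convexity gives
$$V^\star_{M^g}-V_{M^g}(x^\pi)\ge\frac{4\zeta}{rL^4}.$$

Now resample one value $f_b(c)$. If the maps before and after are both bijections, the new value equals $\theta_b(c)$. Hence the expectation over $\theta$ of $|X|^{-1}\sum_i(1-x^\pi_{i,h(i)})$ is at most $2\zeta$. Part 3 of Lemma B.1 bounds the left side of (3) by $3/L+2\iota(\pi)+4\zeta$, and Part 2 yields (3).

**Step 3: forcing symmetry.** Let $E$ be the $\ell$-skeleton of the polytope $\Delta(G)^B$, with distance $\sum_t\mathrm{TV}(z_t,z'_t)$. It plays the role of the space of necklaces with few cuts in Alon (1987). As the $\ell$-skeleton of a contractible complex, $E$ is $(\ell-1)$-connected. For $z\in E$, all but at most $\ell<B$ of the coordinates $z_t$ are point masses. So simultaneous translation by $G$ acts freely on $E$.

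Write $g\sim z$ for independent draws $g_t\sim z_t$, and set $p_z=\mathbb E_{g\sim z}\,p_g$. The map $z\mapsto p_z$ is continuous and $G$-invariant. Two possible draws from $z$ differ on at most $\ell$ beads, and these beads meet at most a fraction $2\ell/B$ of the pairs. By Part 1 of Lemma B.1, every possible draw $g$ has $\|\bar s_{p_g}-\bar s_{p_z}\|_1\le4\ell/B$. Hence
$$R_{p_g}(\pi)\le R_{p_z}(\pi)+4\ell/B\qquad\text{for all }\pi.\tag{4}$$

Let $\lambda(z)\in\Delta(\Theta)$ be the law of $\theta$ decoded from independent $g\sim z$ and $\pi\sim T(p_z)$. Let $G$ act on $\Theta$ by $(\gamma\theta)_b(c)=\theta_b(c-\gamma_b)$. Translating $z$ preserves $T(p_z)$ and only renames the colors, so $\lambda$ is equivariant.

The map $\lambda$ need not be continuous, so we smooth it. For $\rho>0$, take a finite $G$-invariant $\rho/2$-net of $E$. Let $\lambda_\rho(z)$ be the average of $\lambda(z')$ over the net, with weights proportional to $(\rho-\mathrm{dist}(z,z'))_+$. This map is continuous and equivariant. Project it onto the orthogonal complement $U$ of the invariant vectors of $\mathbb R^\Theta$. By Theorem C.1, $\lambda_\rho(z_\rho)$ is invariant for some $z_\rho$.

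Let $z^\star$ be a limit point of $z_\rho$ as $\rho\to0$, and put $\mu=T(p_{z^\star})$. The breakdown function is positive at $p_{z^\star}$. Taking a suitable small $\rho$, we obtain a finitely supported random point $z\in E$ such that
$$\mathrm{dist}(z,z^\star)\le1,\qquad W(\mu,T(p_z))<\delta,\qquad\mathbb E\,\lambda(z)\text{ is }G\text{-invariant}.$$

**Step 4: a coupling.** Draw $z$. Given $z$, draw $(\pi_0,\pi)$ from an optimal coupling of $\mu$ and $T(p_z)$, and independently draw $g\sim z$. Decode $\theta$ from $(g,\pi)$. Then $\pi_0\sim\mu$, and the law of $\theta$ is $G$-invariant.

Fix a possible draw $g^\star$ from $z^\star$. On average, $g$ and $g^\star$ differ on at most $\ell+1\le2\ell$ beads, so $\mathbb E\,H(\pi_{g,\theta},\pi_{g^\star,\theta})\le4\ell/B$. Put $a_0=\frac12-\frac2L-\frac1{2r}$. The triangle inequality, (3), (4), accuracy and finally (2) give
$$\mathbb E\,H(\pi_0,\pi_{g^\star,\theta})\le\delta+\frac3L+\frac{rL^4}\kappa\Big(\eta+\frac{4\ell}B\Big)+\frac{4\ell}B\le a_0-\frac\tau2.\tag{5}$$

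**Step 5: entropy.** Fix $\pi'\in\Pi_n$ and $\theta'\in\Theta$, and let $\gamma$ be uniform in $G$. In $\pi_{g^\star,\gamma\theta'}$, two items of $X$ from different blocks have independent uniform slots. Such a pair contributes at least $\frac12(1-1/L)$ in expectation to the distance from $\pi'$. Therefore
$$\mathbb E_\gamma\,H(\pi',\pi_{g^\star,\gamma\theta'})\ge\frac12\Big(1-\frac1L\Big)\Big(1-\frac2L-\frac1r\Big)\ge a_0.$$
Changing one $\gamma_b$ changes this distance by at most $2/r$. A function $F$ of independent variables with differences bounded by $c_b$ satisfies $\mathbb E\,e^{t(\mathbb EF-F)}\le e^{t^2\sum_bc_b^2/8}$ (McDiarmid, 1989). Since the law of $\theta$ is invariant, every fixed $\pi'$ and every $t>0$ satisfy
$$\mathbb E\,e^{t(a_0-H(\pi',\pi_{g^\star,\theta}))}\le e^{t^2/(2r)}.$$

We pass to the dependent choice $\pi_0$ as in Russo & Zou (2016). By (5) and Jensen's inequality,
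$$\frac{t\tau}2-\mathrm{Ent}(\mu)\le\mathbb E\log\Big[\mu(\pi_0)\,e^{t(a_0-H(\pi_0,\pi_{g^\star,\theta}))}\Big]\le\log\sum_{\pi'}\mu(\pi')\,\mathbb E\,e^{t(a_0-H(\pi',\pi_{g^\star,\theta}))}\le\frac{t^2}{2r}.$$
Taking $t=r\tau/2$ gives $\mathrm{Ent}(\mu)\ge r\tau^2/8$. The theorem follows with $c_\delta=c_0\tau^2/16$. $\square$

## D. Proof: Upper Bound (Theorem 4.2)

Let $L=2^h\in[8/\eta,16/\eta)$, so that $L\ge16$. Choose a power of two $\rho\in(\delta/(64L),\delta/(32L)]$ and a prime $P\in[L^2/\delta,2L^2/\delta]$. Set
$$\alpha=\frac1{Lh},\qquad\omega=\frac{\alpha\rho^2}{16},\qquad N=\Big\lceil\frac{32}{\delta\omega^2}\Big\rceil.$$

### D.1 A Regularized Objective

For $\sigma\in\mathfrak S_n$, let $\tilde\sigma$ be the bucket ranking that puts $i$ at level $l_\sigma(i)=\lceil L\sigma(i)/n\rceil$. Each level has at most $\lceil n/L\rceil$ items, so $\|s_{\tilde\sigma}-s_\sigma\|_1\le1/L$. For $x\in\mathbb R^{n\times L}$, define
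$$s_x(i,j)=\sum_{a,b}\operatorname{sign}(b-a)\,x_{ia}x_{jb},\qquad G_p(x)=\mathbb E_{\Sigma\sim p}\langle s_{\tilde\Sigma},s_x\rangle,\qquad\|x\|^2=\frac1n\sum_i\Big(\sum_a|x_{ia}|\Big)^2.$$
On $\Delta([L])^n$, let
$$f_p(x)=G_p(x)+\frac\alpha n\sum_i\mathrm{Ent}(x_i),\qquad A_p=\{x:f_p(x)\ge\max f_p-\omega\}.$$
The entropy term lies in $[0,1/L]$. The next lemma is in the spirit of the Gaussian-width analysis of mean-field problems (Eldan, 2018).

**Lemma D.1.** *The set $A_p$ has a $\rho$-net $\mathcal N_p\subseteq A_p$ for $\|\cdot\|$ with $\log|\mathcal N_p|=O(Lh^4\log(2/\rho))$.*

*Proof.* Index coordinates by the proper dyadic subintervals of $[L]$. Let $e_a$ be the indicator vector of the $h$ intervals that contain $a$. Let $J$ send each right child to its left sibling, and each left child to minus its right sibling. Then $J$ is orthogonal and $e_a\cdot Je_b=\operatorname{sign}(b-a)$. Put
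$$\varphi_{ia}=\bigoplus_\sigma\sqrt{p(\sigma)}\;e_{l_\sigma(i)}\otimes e_a,\qquad\Phi x=\frac1n\sum_{i,a}x_{ia}\varphi_{ia}.$$
In Euclidean norm, $|\varphi_{ia}|=h$. Moreover $G_p(x)=\frac n{n-1}\,\Phi x\cdot(\bigoplus_\sigma J\otimes J)\Phi x$, so $|G_p(x)|\le2|\Phi x|^2$ for all $x\in\mathbb R^{n\times L}$.

Let $x,x'\in A_p$. The parallelogram identity for $G_p$ and Pinsker's inequality give
$$\max f_p\ge f_p\Big(\frac{x+x'}2\Big)\ge\max f_p-\omega-\frac12|\Phi(x-x')|^2+\frac\alpha8\|x-x'\|^2.$$
Consequently,
$$|\Phi(x-x')|^2\ge\frac\alpha8\|x-x'\|^2\qquad\text{whenever }\|x-x'\|\ge\rho.\tag{6}$$

Let $t\ge\rho$, and let $\mathcal X\subseteq A_p$ be a $t$-separated set within distance $2t$ of a point $x^0$. For a standard Gaussian vector $g$, Cauchy–Schwarz and the usual bound on the maximum of $L$ Gaussians give
$$\mathbb E\max_{x\in\mathcal X}g\cdot\Phi(x-x^0)\le2t\Big(\frac1n\sum_i\mathbb E\max_a(g\cdot\varphi_{ia})^2\Big)^{1/2}=O(th^{3/2}).$$
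Sudakov's minoration states that a finite $u$-separated set $\mathcal Y$ of vectors satisfies $\mathbb E\max_{y\in\mathcal Y}g\cdot y\ge c\,u\sqrt{\log|\mathcal Y|}$, for an absolute constant $c>0$ (Ledoux & Talagrand, 1991, Theorem 3.18). With (6), it yields $\log|\mathcal X|=O(h^3/\alpha)=O(Lh^4)$.

Thus the part of $A_p$ in any ball of radius $2t$ is covered by $e^{O(Lh^4)}$ balls of radius $t$ centered in $A_p$. The diameter of $A_p$ is at most $2$, and iterating over $t=1,\frac12,\dots,\rho$ proves the lemma. $\square$

### D.2 Rounding with a Short Seed

Draw independent uniform $U,U'\in\mathbb Z_P$, and put $U_i=(U+iU')\bmod P$. Given $x\in\Delta([L])^n$, place item $i$ at the least level $a$ with $x_{i1}+\dots+x_{ia}>U_i/P$. Let $\mathcal R(x)$ be the law of the resulting bucket ranking. It has at most $P^2$ atoms.

**Accuracy.** The law of the level of $i$ is within $\ell_1$ distance $2L/P$ of $x_i$. The levels of $i$ and $j$ are independent unless $i\equiv j\pmod P$, which holds for at most a fraction $1/P$ of the pairs. Hence
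$$\|\mathbb E_{\pi\sim\mathcal R(x)}s_\pi-s_x\|_1\le(4L+2)/P\le5/L.$$
Let $\sigma^\star$ be a Kemeny median. Its level assignment has $G_p\ge\langle\bar s_p,s_{\sigma^\star}\rangle-2/L$. Since $\omega\le1/L$, every $x\in A_p$ has $G_p(x)\ge\langle\bar s_p,s_{\sigma^\star}\rangle-4/L$. Replacing $\tilde\Sigma$ by $\Sigma$ costs another $1/L$, and rounding costs $5/L$. Therefore
$$\mathbb E_{\pi\sim\mathcal R(x)}R_p(\pi)\le5/L\le\eta\qquad\text{for all }x\in A_p.\tag{7}$$

**Stability.** Round $x$ and $x'$ with the same seed. Item $i$ changes level only if $U_i/P$ falls between two corresponding cumulative sums. This has probability at most $L(\sum_a|x_{ia}-x'_{ia}|+1/P)$. Thus
$$W(\mathcal R(x),\mathcal R(x'))\le2L\big(\|x-x'\|+1/P\big).\tag{8}$$

### D.3 The Statistic

We choose the weights by bagging (Breiman, 1996). Draw $N$ rankings from $p$, with empirical distribution $\hat p$. Let $\hat x$ maximize $f_{\hat p}$, the choice depending on $\hat p$ alone. Let $\bar x$ be a closest point of $\mathcal N_p$ to $\hat x$, and define $T(p)=\mathbb E\,\mathcal R(\bar x)$.

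This statistic has size at most $P^2\max_p|\mathcal N_p|$, which satisfies the stated bound by Lemma D.1. It is $\eta$-accurate by (7).

We have $\sup_x|f_{\hat p}(x)-f_p(x)|\le\|\mathbb E_{\hat p}s_{\tilde\Sigma}-\mathbb E_ps_{\tilde\Sigma}\|_2$, and the right side has mean square at most $1/N$. By Markov's inequality,
$$\mathbb P(\hat x\notin A_p)\le\frac4{N\omega^2}\le\frac\delta8.$$

Couple the samples from $p$ and $q$ so that they coincide except with probability at most $N\,\mathrm{TV}(p,q)$. If they coincide and $\hat x\in A_p\cap A_q$, the two net points are within $2\rho$ of each other. By (8),
$$W(T(p),T(q))\le N\,\mathrm{TV}(p,q)+\frac\delta4+2L\Big(2\rho+\frac1P\Big)\le N\,\mathrm{TV}(p,q)+\frac\delta2.$$
So $\varepsilon^\star_{p,T}(\delta)\ge\delta/(2N)$. Since $N=O(L^6h^2/\delta^5)$, this is at least $c\,\eta^7\delta^6$.

### D.4 The Bound in Terms of $n$

We round with a shared random shift, as in Saks & Zhou (1999). Draw $U$ uniformly in $[0,1)$. Replace each $\bar s_p(i,j)$, $i<j$, by $\eta\lfloor\bar s_p(i,j)/\eta+U\rfloor$. Output a ranking that maximizes the inner product with this matrix, choosing among maximizers by a fixed rule.

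Each entry moves by at most $\eta$, so the excess loss is at most $\eta$. Each rounded entry changes at most once as $U$ increases, so there are at most $\binom n2+1$ outputs. Under a common $U$, the rounded matrices of $p$ and $q$ differ with probability at most $n^2\,\mathrm{TV}(p,q)/\eta$. The breakdown function is therefore at least $\eta\delta/n^2$ at every $p$. $\square$
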